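# Exact polynomial generalizations of conic sets: semidefinite obstructions and hyperbolic barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise membership of a polynomial vector in a convex cone can be modeled by a semidefinite formulation or by a specialized cone with its own barrier. We study how far each approach extends when the constraint is modeled exactly and the polynomials have one variable. An $\ell_p$-norm constraint with at least two components under the norm has a semidefinite formulation in every degree if and only if $p\in\{1,2,\infty\}$. For a power cone with exponent other than $1/2$, in sufficiently large degree, no semidefinite restriction is accurate even to within a constant factor. Degree six suffices for exponents outside $(1/3,2/3)$. More generally, a cone with exact semidefinite formulations in every degree has only exposed faces, and its curved planar boundary arcs have quadratic contact with their tangents. Specialized cones reach sets that semidefinite formulations cannot. For every proper hyperbolicity cone of degree $r$, we give a closed form self-concordant barrier for the exact constraint on univariate polynomials of degree $2d$. Its parameter is $10r^2d$, regardless of the dimension of the cone.

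## 1 Introduction

Sum of squares (SOS) conditions make polynomial nonnegativity tractable, either through semidefinite programming [13] or through a nonsymmetric interior point algorithm [17]. Kapelevich, Coey and Vielma [12] extend both approaches to polynomial vectors that must lie pointwise in the positive semidefinite (PSD), second order or $\ell_1$-norm cone. In one variable, each of these three constraints has an exact semidefinite formulation. In this paper we ask which other conic sets have exact polynomial generalizations.

The first result concerns semidefinite formulations. With rational exponents, $\ell_p$-norm and power cones can be written using second order cones and auxiliary variables [1]. It is natural to expect that the corresponding univariate polynomial constraints are SOS representable. We show that, apart from the polyhedral and quadratic cases, they have no semidefinite formulation of any size once the degree is large enough. For example, there is none for
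$$|v(x)|^3\le u(x)^2w(x),\qquad u(x)\ge0,\quad w(x)\ge 0\qquad\forall x\in\mathbb R,$$
where $u,v,w$ have degree at most six. The obstruction is local, and we state it for arbitrary closed convex cones.

The closest earlier work is by Scheiderer [20], who shows that nonnegative bivariate sextics have no semidefinite formulation. Bodirsky, Kummer and Thom [3] give a related criterion for sparse polynomials, based on sums of squares with fractional exponents. We build on their ideas. The additional steps are to confine fractional exponents to a single variable and to find trinomials that defeat such certificates.

The second result concerns specialized cones. Güler [11] shows that every hyperbolicity cone has a simple barrier, although some of these cones have no semidefinite formulation [16]. We give an explicit barrier for the exact univariate polynomial generalization of every proper hyperbolicity cone. Earlier explicit barriers cover scalar polynomials [13], Chebyshev systems [7] and polynomial matrices [9].

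The rest of this section fixes notation and recalls background. Section 2 describes the constraints and summarizes the results. Section 3 extracts SOS certificates from an arbitrary semidefinite formulation, and Section 4 shows when these certificates cannot exist. Section 5 constructs the barrier, Section 6 describes its oracles, and Section 7 concludes.

We write $\mathbb R[x]_{2d}$ for the univariate polynomials of degree at most $2d$, and $K^*$ for the dual of a cone $K$. The letter $I$ always denotes a real interval with nonempty interior. For a closed convex cone $K\subseteq\mathbb R^m$, we set
$$P_d(K,I)=\{\mathbf q\in\mathbb R[x]_{2d}^m:\ \mathbf q(x)\in K\ \ \forall x\in I\},\qquad P_d(K)=P_d(K,\mathbb R).$$

### 1.1 Semidefinite formulations and barriers

A set is *semidefinite representable* (SDR) if it has the form $\{\mathbf q:\exists\,\mathbf z,\ \mathbf L(\mathbf q,\mathbf z)\succeq0\}$ for an affine symmetric matrix function $\mathbf L$. Finite intersections and inverse linear images of SDR sets are SDR. SDR sets are semialgebraic.

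A cone is *spectrahedral* if it has such a description without auxiliary variables $\mathbf z$. By the matrix Fejér–Riesz theorem, a univariate polynomial matrix of degree $2d$ that is PSD on $\mathbb R$ equals $\mathbf M(x)^\top\mathbf M(x)$ with $\deg\mathbf M\le d$ [5]. Hence $P_d(K)$ is SDR whenever $K$ is spectrahedral.

We use three standard facts about semialgebraic functions [2]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open subset of the plane is analytic outside a closed semialgebraic set of dimension at most one.
- A semialgebraic function of $s>0$ either vanishes for small $s$ or is asymptotic to $cs^\alpha$ as $s\downarrow0$, with $c\ne0$ and $\alpha$ rational.

A $C^3$ convex function $F$ on the interior of a proper cone is a *logarithmically homogeneous self-concordant barrier* with parameter $\nu$, or $\nu$-LHSCB [14], if it tends to infinity at the boundary and
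$$F(t\mathbf q)=F(\mathbf q)-\nu\log t,\qquad |D^3F(\mathbf q)[\boldsymbol\xi,\boldsymbol\xi,\boldsymbol\xi]|\le2\big(D^2F(\mathbf q)[\boldsymbol\xi,\boldsymbol\xi]\big)^{3/2}.$$

## 2 Polynomial generalizations for further conic sets

We begin with the $\ell_p$-norm cone
$$K_p=\{\mathbf z\in\mathbb R^m: z_1\ge\|(z_2,\dots,z_m)\|_p\},\qquad m\ge3.$$
For $1<p<\infty$ with $p\neq2$, let $d(p)$ be the smallest odd integer that is at least $p/|p-2|$. In particular, $d(p)=3$ if $p\le3/2$ or $p\ge3$.

Next, for $0<\theta<1$ and $0<\varepsilon\le1$, consider
$$K^\theta_\varepsilon=\{(u,v,w):\ u,w\ge0,\ \ |v|\le\varepsilon\,u^{1-\theta}w^\theta\}.$$
The usual power cone is $K^\theta_1$. A set $C$ *restricts the power constraint with accuracy $\varepsilon$* if
$$P_d(K^\theta_\varepsilon)\subseteq C\subseteq P_d(K_1^\theta,I).\tag{2.1}$$
For rational $\theta$, SDR subsets of $P_d(K_1^\theta,I)$ are easy to build. One can take an extended formulation of $K_1^\theta$ and make its auxiliary variables polynomials, as is done for the $\ell_1$-norm in [12]. Our results apply to every construction of this kind.

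Finally, a homogeneous polynomial $h$ of degree $r$ is *hyperbolic* in direction $\mathbf e$ if $h(\mathbf e)>0$ and $t\mapsto h(\mathbf z+t\mathbf e)$ has only real roots for every real $\mathbf z$. Its *hyperbolicity cone* is the closure of the component of $\{h\ne0\}$ containing $\mathbf e$.

Table 1 collects the results. The negative entries also hold for polynomials in several variables on any domain with nonempty interior. Indeed, restricting to polynomials in the first variable gives a set between $P_d(K)$ and some $P_d(K,I)$, and our theorems cover all such sets.

| Cone $K$ | Is $K$ SDR? | Result for $P_d(K)$ |
|---|---|---|
| PSD, $K_1$, $K_2$, $K_\infty$ | yes | SDR for all $d$ (classical) |
| $K_p$ for other $p$ | if $p$ is rational | not SDR for $d\ge d(p)$ |
| $K_1^\theta$ with $\theta\ne1/2$ | if $\theta$ is rational | no SDR restriction of positive accuracy for $d\ge d(\frac1{1-\theta})$ |
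| cone with a non-exposed face | sometimes | not SDR for $d\ge3$ |
| proper hyperbolicity cone of degree $r$ | not always | explicit $10r^2d$-LHSCB for $d\ge1$ |

*Table 1. Exact polynomial generalizations in one variable.*

## 3 SOS certificates from semidefinite formulations

Our starting point is the factorization principle of Gouveia, Parrilo and Thomas [10], in the semialgebraic form used by Scheiderer [20] and Fawzi [6].

**Lemma 3.1.** *Let $C$ be SDR and let $(\ell_z)_{z\in Z}$ be a semialgebraic family of linear functionals that are nonnegative on $C$. There is a finite dimensional space $\mathcal U$ of semialgebraic functions on $Z$ such that, for every $\mathbf q\in C$, the function $z\mapsto\ell_z(\mathbf q)$ is a sum of squares of elements of $\mathcal U$.*

*Proof.* Restrict the pencil $\mathbf L$ to the affine hull of its feasible set, and compress it to its range at a relative interior point. It is then strictly feasible. By semidefinite duality, for each $z$ there are a square matrix $\mathbf M(z)$ and a scalar $\beta(z)$ such that
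$$\ell_z(\mathbf q)=\|\mathbf L^{1/2}\mathbf M(z)\|_F^2+\beta(z)^2$$
at every feasible point. Choose $\mathbf M$ and $\beta$ semialgebraically, and let $\mathcal U$ be spanned by $\beta$ and the entries of $\mathbf M$. ∎

We will simplify $\mathcal U$ by taking limits.

**Lemma 3.2.** *Let $\mathbf b=(b_1,\dots,b_k)$ be linearly independent functions on a set $Z$, and let $\mathbf G_\tau\succeq0$. Suppose that for each $z\in Z$, as $\tau\downarrow0$,*
$$\mathbf b_\tau(z)\to\mathbf b(z),\qquad \mathbf b_\tau(z)^\top\mathbf G_\tau\mathbf b_\tau(z)\to f(z).$$
*Then $f=\mathbf b^\top\mathbf G\mathbf b$ for some $\mathbf G\succeq0$.*

*Proof.* Choose $z_1,\dots,z_k$ so that the vectors $\mathbf b(z_i)$ form a basis. The matrices $\mathbf H_\tau=\sum_i\mathbf b_\tau(z_i)\mathbf b_\tau(z_i)^\top$ have a positive definite limit, and $\operatorname{tr}(\mathbf G_\tau\mathbf H_\tau)$ converges. So $\mathbf G_\tau$ is bounded, and any limit point works. ∎

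Call a function $f$ on $(0,\infty)\times\mathbb R$ a *fractional SOS* if
$$f(s,x)=\Big\|\sum_{\alpha\in A}\mathbf g_\alpha(x)s^\alpha\Big\|^2\tag{3.1}$$
for a finite set $A\subset\mathbb R$ and polynomial vectors $\mathbf g_\alpha$. This property is preserved by substituting $s^\beta$ for $s$, and by multiplying by $cs^\beta$ with $c>0$.

The next lemma is a variant of the criterion in [3]. Because $P_d(K)$ is invariant under translations of $x$, the exponents of $x$ in (3.1) can be kept integral. This is essential in Section 4.

**Lemma 3.3.** *Let $K'\subseteq K$ be closed convex cones, and suppose an SDR set $C$ satisfies $P_d(K')\subseteq C\subseteq P_d(K,I)$. Let $\mathbf y:(0,s_0)\to K^*$ be semialgebraic. If $\mathbf q_\tau\in P_d(K')$ and*
$$\langle\mathbf y(\tau s),\mathbf q_\tau(x)\rangle\to f(s,x)\quad\text{as }\tau\downarrow0$$
*for all $s>0$ and $x\in\mathbb R$, then $f$ is a fractional SOS.*

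*Proof.* Apply Lemma 3.1 to the functionals $\mathbf q\mapsto\langle\mathbf y(s),\mathbf q(x)\rangle$, with $(s,x)\in(0,s_0)\times I$. The functions in $\mathcal U$ are analytic outside a semialgebraic set of dimension at most one. This set meets all but finitely many lines $x=x_0$ in finitely many points. So there are $x_0\in\operatorname{int}I$ and $s_1>0$ such that every function in $\mathcal U$ is analytic near the segment $\Sigma=(0,s_1)\times\{x_0\}$.

We first rescale $x$. Let $\mathcal U_j$ consist of the functions in $\mathcal U$ whose $x$-derivatives of order less than $j$ vanish on $\Sigma$. Functions in $\bigcap_j\mathcal U_j$ vanish near $\Sigma$. Choose representatives of a basis of each quotient $\mathcal U_j/\mathcal U_{j+1}$, and list them all as $b_1,\dots,b_k$. If $b_i$ comes from index $j_i$, then
$$\tau^{-j_i}b_i(s,x_0+\tau x)\to v_i(s)x^{j_i}\qquad\text{on }(0,s_1)\times\mathbb R.$$
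The $v_i$ are analytic and semialgebraic, and the limits $v_i(s)x^{j_i}$ are linearly independent by construction.

For $\mathbf q\in P_d(K')$, the polynomial $\mathbf q((x-x_0)/\tau)$ also belongs to $P_d(K')\subseteq C$. Evaluate its certificate at $(s,x_0+\tau x)$ and apply Lemma 3.2. This shows that $\langle\mathbf y(s),\mathbf q(x)\rangle$ is a sum of squares from $V\otimes\mathbb R[x]_N$, where $V=\operatorname{span}\{v_i\}$ and $N=\max_ij_i$. Neither $V$ nor $N$ depends on $\mathbf q$.

We now rescale $s$. A nonzero element of $V$ is analytic, so it has a nonzero leading term as $s\downarrow0$. By elimination, $V$ has a basis $(\tilde v_\alpha)_{\alpha\in A}$ with $\tilde v_\alpha(s)\sim s^\alpha$ and distinct exponents $\alpha$. Then
$$\tau^{-\alpha}\tilde v_\alpha(\tau s)x^j\to s^\alpha x^j,$$
and these limits are linearly independent. Evaluate the certificate of $\mathbf q_\tau$ at $(\tau s,x)$ and apply Lemma 3.2 again. ∎

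## 4 Obstructions to semidefinite formulations

### 4.1 Two families of trinomials

We use two observations about (3.1), in the spirit of the Newton polytope method [19].

First, suppose that $f(\lambda^ds,\lambda x)=O(\lambda^{2d})$ as $\lambda\to\infty$, for each $(s,x)$. The monomials $s^\alpha x^j$ in (3.1) that maximize $j+d\alpha$ sum to a nonzero function. Therefore
$$\deg\mathbf g_\alpha\le d(1-\alpha)\qquad\text{whenever }\mathbf g_\alpha\ne0.\tag{4.1}$$

Second, fix $x$ and let $\alpha$ be the smallest exponent with $\mathbf g_\alpha(x)\neq0$. Then the lowest order term of $f(\cdot,x)$ is $\|\mathbf g_\alpha(x)\|^2s^{2\alpha}$.

**Lemma 4.1.** *Let $\theta\in(0,1)$ with $\theta\ne1/2$, and let $d\ge1/|1-2\theta|$ be odd. There are nonnegative $u,v,w\in\mathbb R[x]_{2d}$ with $v\le u^{1-\theta}w^\theta$ on $\mathbb R$ such that*
$$f(s,x)=u(x)-\varepsilon\,v(x)s^{2\theta}+c\,w(x)s^2\tag{4.2}$$
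*is not a fractional SOS for any $\varepsilon,c>0$.*

*Proof.* Replacing $f(s,x)$ by $s^2f(1/s,x)/c$ exchanges the roles of $u$ and $w$, and of $\theta$ and $1-\theta$. So assume $\theta<1/2$. Write $d=2\sigma+1$, so that the hypothesis reads $d\theta\le\sigma$. Define
$$R=\prod_{i=1}^{\sigma+1}(x-i),\qquad u=R^2(1+x^2)^\sigma,\qquad v=\kappa R^2,\qquad w=1.$$
Since $\theta(\sigma+1)\le\sigma(1-\theta)$, the function $|R|^{2\theta}/(1+x^2)^{\sigma(1-\theta)}$ is bounded. Hence $v\le u^{1-\theta}$ for small $\kappa>0$.

Suppose $f$ has the form (3.1). We have $\deg u=2d$ and $\deg v+2d\theta\le2d$, so (4.1) applies. In particular, every exponent $\alpha$ is at most $1$. Every exponent is also nonnegative, because $f$ is bounded as $s\downarrow0$.

At each of the $\sigma+1$ roots of $R$ we have $f=cs^2$. Thus every $\mathbf g_\alpha$ with $\alpha<1$ vanishes at these roots. For $1/2\le\alpha<1$, (4.1) gives $\deg\mathbf g_\alpha\le\sigma$, so $\mathbf g_\alpha=0$.

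It follows that $f=\|\mathbf g_{\rm low}+\mathbf g_1s\|^2$, where all exponents in $\mathbf g_{\rm low}$ lie in $[0,1/2)$. The terms of $\|\mathbf g_{\rm low}\|^2$ have exponents less than $1$. All other terms in the expansion have exponents at least $1$. Comparing with (4.2) gives
$$\|\mathbf g_{\rm low}(s,x)\|^2=u(x)-\varepsilon v(x)s^{2\theta}.$$
The right side is negative at $x=0$ for large $s$, a contradiction. ∎

If $v$ may change sign, the obstruction extends to $\theta=1/2$.

**Lemma 4.2.** *Let $1/3<\theta<2/3$, and set $u=((x-1)(x-2)(x-3))^2$, $v=-x$ and $w=1$. Then $v\le u^{1-\theta}w^\theta$ on $\mathbb R$, and (4.2) is not a fractional SOS for any $\varepsilon,c>0$.*

*Proof.* The inequality is clear for $x\ge0$. For $x<0$ it follows from $u\ge(1+|x|)^6$.

Suppose $f$ has the form (3.1). Since $1+6\theta\le6$, (4.1) holds with $d=3$. For $i\in\{1,2,3\}$ we have $f(s,i)=\varepsilon is^{2\theta}+cs^2$, so $\|\mathbf g_\theta(i)\|^2=\varepsilon i$. But $\deg\mathbf g_\theta\le3(1-\theta)<2$. So $\|\mathbf g_\theta(x)\|^2$ is a nonnegative polynomial of degree at most two that agrees with $\varepsilon x$ at three points. It must then equal $\varepsilon x$, which is impossible. ∎

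### 4.2 Power cones

Lemma 4.1 allows arbitrarily small $\varepsilon$, so it rules out approximate formulations as well as exact ones.

**Theorem 4.1.** *Let $\theta\in(0,1)$ with $\theta\ne1/2$, and let $d\ge d(\frac1{1-\theta})$. Then no SDR set satisfies (2.1) for any $\varepsilon\in(0,1]$.*

*Proof.* Suppose $C$ is such a set. Considering constant polynomials, the function $u\mapsto\sup\{v:(u,v,1)\in C\}$ is semialgebraic and lies between $\varepsilon u^{1-\theta}$ and $u^{1-\theta}$. So $\theta$ is rational, and $\mathbf y(s)=(1,-s^{2\theta},s^2)$ is semialgebraic. It lies in $(K_1^\theta)^*$ because $u^{1-\theta}(ws^2)^\theta\le u+ws^2$ for $u,w\ge0$.

For $p=1/(1-\theta)$ we have $p/|p-2|=1/|1-2\theta|$. Take $u,v,w$ from Lemma 4.1, of degree at most $2d(p)$. Then
$$\mathbf q_\tau=(u,\ \varepsilon\tau^{-2\theta}v,\ \tau^{-2}w)\in P_d(K_\varepsilon^\theta),$$
and $\langle\mathbf y(\tau s),\mathbf q_\tau(x)\rangle$ equals (4.2) with $c=1$. By Lemma 3.3 this is a fractional SOS, contradicting Lemma 4.1. ∎

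### 4.3 General cones

Power cones model the boundary of a general semialgebraic cone at small scales. Say that $K$ has an *arc of order $p\in(1,\infty)$* if there are vectors $\mathbf a,\mathbf b,\mathbf c$, a number $\delta>0$ and a function $\phi$ such that $\phi(0)=0$, $\phi(v)\sim v^p$ as $v\downarrow0$, and
$$u\mathbf a+v\mathbf b+\mathbf c\in K\iff u\ge\phi(v)\qquad\text{for }|u|\le\delta,\ 0\le v\le\delta.\tag{4.3}$$
The arc has a *flat continuation* if (4.3) also holds for $-\delta\le v\le0$, with $\phi=0$ there.

Spectrahedra have only exposed faces [18], and non-exposed faces prevent exactness of Lasserre relaxations [15]. They do not prevent a cone from being SDR. Part (ii) below shows that they do prevent its polynomial generalization from being SDR.

**Theorem 4.2.** *Let $K$ be a closed convex cone. Suppose that either*

*(i) $K$ has an arc of order $p\ne2$ and $d\ge d(p)$, or*

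*(ii) $K$ has a non-exposed face and $d\ge3$.*

*Then no SDR set $C$ satisfies $P_d(K)\subseteq C\subseteq P_d(K,I)$.*

*Proof.* Suppose $C$ is such a set. Its constant polynomials form $K$, so $K$ is semialgebraic.

We first show that any arc produces fractional SOS functions. Fix an arc of order $p$ and put $\theta=1-1/p$. Let $u,v,w\in\mathbb R[x]_{2d}$ satisfy $u,w\ge0$ and $v\le u^{1-\theta}w^\theta$ on $\mathbb R$. Assume that $v\ge0$ or that the arc has a flat continuation. We claim that
$$u-\tfrac p2\,vs^{2\theta}+(p-1)ws^2\quad\text{is a fractional SOS.}\tag{4.4}$$

Define
$$\hat K=\{\mathbf z\in\mathbb R^3:\ z_3\ge0,\ z_1\mathbf a+z_2\mathbf b+z_3\mathbf c\in K\},$$
$$\hat C=\{\mathbf q\in\mathbb R[x]_{2d}^3:\ q_3\ge0\text{ on }\mathbb R,\ q_1\mathbf a+q_2\mathbf b+q_3\mathbf c\in C\}.$$
Then $\hat C$ is SDR and $P_d(\hat K)\subseteq\hat C\subseteq P_d(\hat K,I)$.

For small $t>0$, the function $\phi$ is convex, semialgebraic and differentiable, with $\phi'(t)\sim pt^{p-1}$. Its tangent at $t$ supports the convex slice $z_3=1$ of $\hat K$. This slice generates $\hat K$ up to closure, so
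$$\mathbf y(t)=\big(1,\ -\phi'(t),\ t\phi'(t)-\phi(t)\big)\in\hat K^*.$$

Set $w_\tau=w+\sqrt\tau\,(1+x^{2d})$ and
$$\mathbf q_\tau=\big(u,\ \tfrac12\tau^{1-p}v,\ \tau^{-p}w_\tau\big).$$
Dividing $\mathbf q_\tau(x)$ by its last entry gives $(\bar u,\bar v,1)$, where $\bar u=\tau^pu/w_\tau$ and $\bar v=\tau v/(2w_\tau)$. Both are $O(\sqrt\tau)$ uniformly in $x$. If $\bar v\ge0$ and $\tau$ is small, then $v^p\le uw^{p-1}$ gives
$$\phi(\bar v)\le2\bar v^p\le\tau^pv^p/w_\tau^p\le\bar u.$$
If $\bar v<0$, the flat continuation gives $\phi(\bar v)=0\le\bar u$. So $\mathbf q_\tau\in P_d(\hat K)$ for small $\tau$. Moreover,
$$\langle\mathbf y(\tau t),\mathbf q_\tau(x)\rangle\to u-\tfrac p2\,vt^{p-1}+(p-1)wt^p.$$
Lemma 3.3 and the substitution $t=s^{2/p}$ prove (4.4).

In case (i), (4.4) contradicts Lemma 4.1.

In case (ii), we construct an arc with a flat continuation. Work in the span of $K$. Choose $\mathbf a\in\operatorname{int}K$, and choose $\mathbf c$ in the relative interior of a non-exposed face $E$. The set $Y=\{\mathbf y\in K^*:\langle\mathbf y,\mathbf a\rangle=1\}$ is compact, and $Y_0=\{\mathbf y\in Y:\langle\mathbf y,\mathbf c\rangle=0\}$ is nonempty. The points of $K$ annihilated by $Y_0$ form an exposed face containing $E$. So this face contains some $\mathbf g\notin E$.

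With $\mathbf b=-\mathbf g$, the equivalence (4.3) holds for all real $u,v$, where
$$\phi(v)=\max_{\mathbf y\in Y}\langle\mathbf y,v\mathbf g-\mathbf c\rangle.$$
Clearly $\phi(v)=0$ for $v\le0$. For $v>0$ we have $\phi(v)>0$, since $\mathbf c-v\mathbf g\in K$ would force $\mathbf g\in E$. The right derivative of $\phi$ at zero is $\max_{\mathbf y\in Y_0}\langle\mathbf y,\mathbf g\rangle=0$. Since $\phi$ is semialgebraic, rescaling $\mathbf a$ gives $\phi(v)\sim v^p$ for some $p>1$.

If $p\le3/2$ or $p\ge3$, then $d(p)=3$ and case (i) applies. Otherwise $1/3<\theta<2/3$, and (4.4) contradicts Lemma 4.2. ∎

For the standard norm and power cones, this gives a complete classification.

**Corollary 4.1.** *(a) Let $m\ge3$ and $1\le p\le\infty$. Then $P_d(K_p)$ is SDR for every $d$ if and only if $p\in\{1,2,\infty\}$.*

*(b) Let $k\ge2$ and $l\ge1$, let $\alpha_1,\dots,\alpha_k>0$ sum to one, and let*
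$$K=\Big\{(\mathbf z,\mathbf v)\in\mathbb R^k_+\times\mathbb R^l:\ \prod_i z_i^{\alpha_i}\ge\|\mathbf v\|_2\Big\}.$$
*Then $P_d(K)$ is SDR for every $d$ if and only if $\boldsymbol\alpha=(1/2,1/2)$. If $k\ge3$, it is not SDR for any $d\ge3$.*

*Proof.* The cones in the positive cases are spectrahedral.

For $1<p<\infty$, take $\mathbf a=\mathbf e_1/p$, $\mathbf b=\mathbf e_3$ and $\mathbf c=\mathbf e_1+\mathbf e_2$. This gives an arc of $K_p$ with $\phi(v)=p((1+v^p)^{1/p}-1)$, which has order $p$.

In (b), if $\boldsymbol\alpha\ne(1/2,1/2)$, the smallest exponent, say $\alpha_1$, is less than $1/2$. Setting $z_2=\dots=z_k=1$ gives an arc of order $1/\alpha_1>2$. This order is at least $3$ when $k\ge3$. Now apply Theorem 4.2(i). ∎

## 5 Barriers for hyperbolicity cones

We now turn to specialized cones. Let $K\subset\mathbb R^m$ be a proper hyperbolicity cone of a polynomial $h$ of degree $r$. By Gårding [8], for $\mathbf z\in\operatorname{int}K$ and $\boldsymbol\xi\in\mathbb R^m$,
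$$h(\mathbf z+t\boldsymbol\xi)=h(\mathbf z)\prod_{i=1}^r(1+t\lambda_i)\qquad\text{with real }\lambda_i.\tag{5.1}$$

Fix $d\ge1$ and put $n=rd$. The substitution
$$\tilde{\mathbf q}(\omega)=\cos^{2d}(\omega/2)\,\mathbf q(\tan(\omega/2))$$
is a linear bijection onto vectors of trigonometric polynomials of degree at most $d$. We have $\mathbf q\in\operatorname{int}P_d(K)$ exactly when $\tilde{\mathbf q}(\omega)\in\operatorname{int}K$ for all $\omega$.

For such $\mathbf q$, the trigonometric polynomial $h(\tilde{\mathbf q})$ is positive and has degree at most $n$. By the scalar Fejér–Riesz theorem,
$$h(\tilde{\mathbf q}(\omega))=\gamma\prod_{j=1}^n|1-\bar z_je^{i\omega}|^2,\qquad\gamma>0,\quad|z_j|<1,\tag{5.2}$$
where some $z_j$ may be zero. Define
$$F(\mathbf q)=-n\log\gamma-\sum_{j,k=1}^n\log|1-z_j\bar z_k|.\tag{5.3}$$

Below, $\int$ denotes the average over the circle and $\hat a_k$ is a Fourier coefficient. For $C^1$ functions, let $\mathcal D(a,b)=\sum_{k\in\mathbb Z}|k|\hat a_k\overline{\hat b_k}$. Douglas's classical formula for this Dirichlet form is
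$$\mathcal D(a,a)=\iint\frac{|a(\omega)-a(\omega')|^2}{|e^{i\omega}-e^{i\omega'}|^2}.\tag{5.4}$$

The function $\psi=\log h(\tilde{\mathbf q})$ has $\hat\psi_0=\log\gamma$ and $\hat\psi_k=-\frac1k\sum_j\bar z_j^k$ for $k\ge1$. Summing the resulting series gives, for real $a$,
$$F(\mathbf q)=-n\int\psi+\tfrac12\mathcal D(\psi,\psi),\qquad\mathcal D(\psi,a)=\int(n-\rho)a,\tag{5.5}$$
where
$$\rho(\omega)=\sum_{j=1}^n\frac{1-|z_j|^2}{|e^{i\omega}-z_j|^2}>0.$$
The first expression in (5.5) is the one in Szegő's strong limit theorem for Toeplitz determinants with weight $1/h(\tilde{\mathbf q})$ [21]. It shows that $F$ is smooth, even where the $z_j$ collide.

The key estimate is that a $\rho$-weighted average controls both the maximum and the Dirichlet form of certain rational functions, with absolute constants. Its second part uses a simple case of Carleson's formula for the Dirichlet integral [4].

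**Lemma 5.1.** *Let $g=T/h(\tilde{\mathbf q})^2$, where $T$ is a nonnegative trigonometric polynomial of degree at most $2n$, and put $X=\int g\rho$. Then*
$$\max g\le3X,\qquad\mathcal D(g,g)\le6X^2.$$

*Proof.* Let $B(z)=\prod_j(z-z_j)/(1-\bar z_jz)$. For $z=e^{i\omega}$ we have $B(z)=e^{i\beta(\omega)}$, where $\beta'=zB'/B=\rho$. By (5.2),
$$\varphi:=B^2g=\frac{z^{2n}T}{\gamma^2\prod_j(1-\bar z_jz)^4}$$
extends holomorphically to a neighborhood of the closed unit disc.

Let $G(\eta)$ be the sum of $g$ over the $n$ points of the circle where $B=e^{i\eta}$. A change of variables gives $\int Ge^{ik\eta}=\int gB^k\rho$. For $k\ge3$, this is the average of $z\varphi B^{k-3}B'$. That function is holomorphic and vanishes at the origin, so the average is zero.

Thus $G$ is a nonnegative trigonometric polynomial of degree at most two, with mean $X$. Writing $G=|c_0+c_1e^{i\eta}+c_2e^{2i\eta}|^2$ gives $G\le3\sum_j|c_j|^2=3X$. Since $g\ge0$, we obtain $\max g\le3X$.

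Next, $g=|\varphi|$ on the circle, so (5.4) gives $\mathcal D(g,g)\le\mathcal D(\varphi,\varphi)$. The function $\varphi=ge^{2i\beta}$ has no negative Fourier modes. Therefore
$$\mathcal D(\varphi,\varphi)=\int\bar\varphi\,\Big(-i\frac{d\varphi}{d\omega}\Big)=2\int g^2\rho\le6X^2.\qquad∎$$

**Theorem 5.1.** *Let $K$ be a proper hyperbolicity cone of a polynomial of degree $r$, and let $d\ge1$. Then $10F$, with $F$ defined by (5.3), is a $10r^2d$-LHSCB for $P_d(K)$.*

*Proof.* Multiplying $\mathbf q$ by $t>0$ multiplies $\gamma$ by $t^r$ and leaves the $z_j$ unchanged. So $F$ is logarithmically homogeneous with parameter $nr=r^2d$.

Let $\mathbf q$ approach a boundary point. The number $\gamma=\exp\int\psi$ stays bounded, so every subsequence has a further subsequence along which $\gamma$ and all $z_j$ converge. The limit of $h(\tilde{\mathbf q})$ has a zero on the circle. By (5.2), either $\gamma\to0$ or some $|z_j|\to1$. In both cases $e^{-F}=\gamma^n\prod_{j,k}|1-z_j\bar z_k|\to0$. Hence $F$ is a barrier.

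It remains to check convexity and self-concordance. Fix an interior point $\mathbf q$ and a polynomial direction $\boldsymbol\xi$. Apply (5.1) to $\tilde{\mathbf q}(\omega)$ and $\tilde{\boldsymbol\xi}(\omega)$, and set $g_k(\omega)=\sum_i\lambda_i(\omega)^k$. In the $C^1$ norm,
$$\delta_t:=\log\frac{h(\tilde{\mathbf q}+t\tilde{\boldsymbol\xi})}{h(\tilde{\mathbf q})}=tg_1-\frac{t^2}2g_2+\frac{t^3}3g_3+O(t^4).$$
By (5.5),
$$F(\mathbf q+t\boldsymbol\xi)-F(\mathbf q)=-\int\delta_t\rho+\tfrac12\mathcal D(\delta_t,\delta_t).$$
Put $X=\int g_2\rho$ and $Y=\mathcal D(g_1,g_1)$, both of which are nonnegative. The directional derivatives at $t=0$ are
$$F'=-\int g_1\rho,\qquad F''=X+Y,\qquad F'''=-2\int g_3\rho-3\mathcal D(g_1,g_2).\tag{5.6}$$
In particular, $F$ is convex.

Let dots denote derivatives of $h(\tilde{\mathbf q}+t\tilde{\boldsymbol\xi})$ at $t=0$. Then $g_2=(\dot h^2-h\ddot h)/h^2$, and the numerator is a nonnegative trigonometric polynomial of degree at most $2n$. So Lemma 5.1 applies to $g_2$. It gives
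$$|g_3|\le g_2^{3/2}\le\sqrt{3X}\,g_2,\qquad|\mathcal D(g_1,g_2)|\le\sqrt6\,X\sqrt Y,$$
where the second bound uses Cauchy–Schwarz. Since $X\sqrt Y\le\frac2{3\sqrt3}(X+Y)^{3/2}$, we conclude that
$$|F'''|\le2\sqrt3\,X^{3/2}+3\sqrt6\,X\sqrt Y\le2(\sqrt3+\sqrt2)(F'')^{3/2}.$$
Finally, $(\sqrt3+\sqrt2)^2<10$, so $10F$ is self-concordant. ∎

Linear growth in $d$ is unavoidable. Let $\mathbf e\in\operatorname{int}K$ and let $\ell_0,\dots,\ell_d$ be a Lagrange basis of $\mathbb R[x]_d$. Then $\sum_jc_j\ell_j^2\mathbf e$ lies in $P_d(K)$ exactly when $\mathbf c\ge0$. This section is an orthant that meets the interior, so every LHSCB has parameter at least $d+1$ [14, Proposition 2.3.6].

The proof of Theorem 5.1 uses only the trigonometric polynomial $\tilde{\mathbf q}$. Applying it to $\mathbf q(\cos\omega)$, which has degree at most $2d$, gives a $20r^2d$-LHSCB for $P_d(K,[-1,1])$.

## 6 Implementation details

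A generic interior point algorithm needs an initial point, a membership check and derivatives of the barrier. An initial point is $(1+x^2)^d\mathbf e$ with $\mathbf e\in\operatorname{int}K$. By connectedness, $\mathbf q$ is interior exactly when $\tilde{\mathbf q}(0)\in\operatorname{int}K$ and the scalar polynomial $h(\tilde{\mathbf q})$ has no zero on the circle.

Although (5.6) is written with integrals, no numerical integration is needed. The coefficients of $h(\tilde{\mathbf q})$ are obtained by interpolation from $2n+1$ evaluations of $h$. One scalar spectral factorization then gives
$$a(z)=\sqrt\gamma\prod_j(1-\bar z_jz),\qquad a^*(z)=\sqrt\gamma\prod_j(z-z_j).$$
With both polynomials assigned degree $n$, formula (5.3) says that $F=-\log|\operatorname{Res}(a^*,a)|$.

Derivatives follow by the chain rule and implicit differentiation of $|a|^2=h(\tilde{\mathbf q})$. This requires solving
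$$2\operatorname{Re}(\bar a\dot a)=\dot h,\qquad\dot a(0)\in\mathbb R,$$
a linear system of order $2n+1$. The system is nonsingular: if $\dot h=0$, then $\dot a/a$ is holomorphic in the disc, imaginary on the circle and real at the origin, so it is zero. The order of this system and the degree of the factorization do not depend on $m$.

## 7 Conclusions

A semidefinite formulation of a cone need not extend to polynomials with values in that cone, even in one variable. Among $\ell_p$-norm and generalized power cones, exact formulations exist in every degree only in the polyhedral and second order cases. For the other three dimensional power cones, every semidefinite restriction is arbitrarily conservative in sufficiently large degree. In contrast, every proper hyperbolicity cone has an exact univariate generalization with an explicit barrier whose parameter does not depend on the dimension.

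Theorem 4.2 gives necessary conditions for a general cone, and we do not claim that they are sufficient or that the thresholds $d(p)$ are the smallest possible. Theorem 5.1 does not cover the $\ell_p$-norm and power cones excluded in Section 4. We also leave open whether its parameter can be reduced from $O(r^2d)$ to $O(rd)$.
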